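\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}

\title{Controlling real bilinear quantum systems with discrete spectrum
by the period of a non-resonant square wave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bilinear Schr\"odinger equation with discrete spectrum, real
potentials and bounded coupling, driven by a periodic control whose shape and
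amplitude are fixed in advance. Only the period and the number of periods may
depend on the target. For every non-constant piecewise constant shape
satisfying a non-resonance condition, these two parameters give approximate
controllability, up to a global phase, whenever arbitrary controls do. For the
Dirichlet problem on an interval with smooth potentials and non-constant
coupling, almost every square wave is non-resonant, whereas a $C^2$ shape
fails to give controllability for almost every amplitude and offset. Under an
additional rank condition, a non-resonant shape with two pulses per period
approximates every unitary operator. This applies to almost every such shape
in each parity sector of the planar rotating molecule.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

\subsection{Physical context}

A quantum particle confined to a compact Riemannian manifold $\Omega$ and
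coupled to one external field is modelled by
\begin{equation}\label{eq:blse}
\ii\frac{\partial\psi}{\partial t}=-\Delta\psi+V(x)\psi+u(t)W(x)\psi .
\end{equation}
Here $\psi(t)$ is a unit vector of $L^2(\Omega,\C)$, the potentials $V$ and
$W$ are real and bounded, and the real function $u$ is the control.

Periodic fields are among the easiest to produce. Such a field is
$u(t)=u^\ast(t/T)$, $0\leq t\leq nT$. It is specified by a $1$-periodic
\emph{shape} $u^\ast$, which includes the amplitude and the offset, by the
period $T$, and by the number $n$ of periods.

\subsection{Quantum control}

Sufficient conditions for the approximate controllability of \eqref{eq:blse}
are given in \cite{CMSB,Nersesyan,BCCS}, and those of \cite{CMSB} are generic
\cite{MS}. Later results concern exact controllability in dimension one
\cite{BL,MN}, small times \cite{BP}, and controls with two or three values
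\cite{switching}. In these works the whole function $u$ is designed for the
target.

Periodic laws are studied by Boussa\"id, Caponigro and Chambrion \cite{BCC}
and by Chambrion \cite{periodic}. They prove that a weak periodic field, tuned
to a suitable spectral gap, transfers the population between the two
corresponding eigenstates. The shape enters through a Fourier coefficient,
which \cite{BCC} normalizes and calls the efficiency. Other targets are
reached by concatenating laws of different periods.

In finite dimension, Harel and Akulin \cite{HA} synthesize unitary matrices by
alternating two Hamiltonians for adjustable durations. Andrzejewski et al.\
\cite{AMRS} prepare states through the recurrence of a time-independent
Hamiltonian with adjustable couplings. In both schemes the number of
parameters grows with the dimension.

\subsection{Aim and content of the paper}

We ask what a \emph{single} shape can do when only $T$ and $n$ are adjusted.
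To our knowledge, no controllability result on the infinite dimensional sphere
was known under this constraint.

In Section~\ref{SEC_states} we prove that a non-resonant square wave reaches
every state approximately, up to a phase, as soon as arbitrary controls do
(Theorem~\ref{THM_states}). For \eqref{eq:blse}, the spectral and
connectedness hypotheses of \cite{CMSB} therefore give controllability by one
fixed on--off law of arbitrarily small amplitude (Corollary~\ref{COR_CMSB}).

In Section~\ref{SEC_gates} we show that, under a rank condition, a
non-resonant shape with two pulses per period approximates every unitary
operator (Theorem~\ref{THM_gates}). This is an infinite dimensional effect: it
is false for all Galerkin approximations of order greater than five.

In Section~\ref{SEC_1D} we remove the spectral hypothesis for smooth
potentials on an interval. If $W$ is not constant, the eigenvalues are
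linearly independent functions of the field (Theorem~\ref{THM_indep}). Hence
every approximately controllable system of this kind is controlled by almost
every square wave (Theorem~\ref{THM_1D}). We also check the rank condition for
the planar molecule of \cite{BCC} and for generic $W$. Finally, a $C^2$ shape
such as the cosine fails for almost every amplitude and offset
(Theorem~\ref{THM_smooth}).

The results are qualitative. We obtain no bound on $T$ or $n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{STATE TRANSFER WITH A FIXED SHAPE}\label{SEC_states}

\subsection{Abstract framework}

Let $H$ be a separable complex Hilbert space, with Hilbert product antilinear
in its first argument. Its unitary group $\mathbf{U}(H)$ carries the strong
topology, for which multiplication is continuous. We consider
\begin{equation}\label{eq:main}
\frac{\dd\psi}{\dd t}=(A+u(t)B)\psi
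\end{equation}
under the following assumption, which \eqref{eq:blse} satisfies and which is
in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $\ii A$ is self-adjoint, bounded from below, with compact resolvent;
\item $\ii B$ is self-adjoint and bounded;
\item $\ii A$ and $\ii B$ are \emph{real}: they commute with an antiunitary
involution $\psi\mapsto\overline\psi$.
\end{enumerate}
\end{assumption}

For $u\in\R$, let $\lambda_1(u)\leq\lambda_2(u)\leq\cdots$ be the eigenvalues
of $\ii(A+uB)$ and let $(\phi_j(u))_j$ be an associated Hilbert basis of real
eigenvectors. The pair $(A,B)$ is \emph{irreducible} if $\{0\}$ and $H$ are
the only closed subspaces invariant under $B$ and all $e^{tA}$, $t\in\R$. For
$v\neq0$, $P_v$ is the orthogonal projection on $\C v$.

\begin{definition}\label{DEF_controls}
Given a shape $u^\ast$, let $M(T)$ be the propagator of \eqref{eq:main} from
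time $0$ to time $T$ for the control $u^\ast(\cdot/T)$. The shape
\emph{controls states} if, for all unit vectors $\psi_0,\psi_1$ and all
$\varepsilon>0$, there are $T>0$, $n\geq1$ and $\gamma\in\R$ such that
\begin{equation}\label{eq:goal}
\|e^{\ii\gamma}M(T)^n\psi_0-\psi_1\|<\varepsilon .
\end{equation}
It \emph{controls gates} if the operators $e^{\ii\gamma}M(T)^n$ are dense in
$\mathbf{U}(H)$.
\end{definition}

\begin{definition}
A \emph{step shape} takes values $u_1,\dots,u_m$ on consecutive intervals of
lengths $\theta_1,\dots,\theta_m>0$ that partition $[0,1)$. It is a
\emph{square wave} if $m=2$ and $u_1\neq u_2$. It is \emph{non-resonant} if
the family
$$
\theta_p\big(\lambda_j(u_p)-\lambda_1(u_p)\big),\qquad 1\leq p\leq m,\quad j\geq2,
$$
is linearly independent over $\Q$.
\end{definition}

\subsection{Recurrence}

Fix a step shape. Let $\mathbf{T}_p$ be the compact group of unitary operators
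that are diagonal in the basis $(\phi_j(u_p))_j$. Let $\mathcal S$ be the
closure in $\mathbf{U}(H)$ of
$$
\{(D_m\cdots D_1)^n:\ D_p\in\mathbf{T}_p,\ n\geq1\}.
$$
This set is invariant under multiplication by scalars of modulus one. It need
not be a group, so its elements cannot be composed.

\begin{proposition}\label{PRO_Kronecker}
Assume that the shape is non-resonant, and let
$\mathcal O\subset\mathbf{U}(H)$ be an open set that meets $\mathcal S$. Then,
for some $n\geq1$, the set of $T>0$ such that
$e^{\ii\gamma}M(T)^n\in\mathcal O$ for some $\gamma$ is open and meets every
sufficiently long interval of $(0,\infty)$.
\end{proposition}

\begin{proof}
We have $M(T)=D_m(T)\cdots D_1(T)$ with
$D_p(T)=e^{T\theta_p(A+u_pB)}\in\mathbf{T}_p$. By Kronecker's theorem,
$T\mapsto(D_p(T))_p$ has dense range in the product of the groups
$\mathbf{T}_p$, each taken modulo scalars. For a suitable $n$, the required
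condition defines a non-empty open subset of this product. A dense
one-parameter subgroup of a compact group visits such a set with bounded gaps.
\end{proof}

Recurrence in $n$ then allows us to act on one eigenspace alone.

\begin{proposition}\label{PRO_reflection}
Let $U=D_m\cdots D_1$ with $D_p\in\mathbf{T}_p$, and let $P$ be the orthogonal
projection on $\ker(U-\Id)$. Then $\Id+(\zeta-1)P\in\mathcal S$ whenever
$|\zeta|=1$.
\end{proposition}

\begin{proof}
Let $v_1,\dots,v_K$ be unit vectors spanning a space $Y$ of dimension $d$. For
$\alpha\in\R^K$ set
$$
U(\alpha)=e^{\ii\alpha_1P_{v_1}}\cdots e^{\ii\alpha_KP_{v_K}} .
$$
This operator is the identity on $Y^\perp$. Let $z_1,\dots,z_d$ be its
eigenvalues on $Y$. We claim that, for almost every $\alpha$,
\begin{equation}\label{eq:mult}
z_1^{r_1}\cdots z_d^{r_d}\neq1\quad\text{for all }r\in\Z^d\setminus\{0\}.
\end{equation}
The function
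$g_r=\prod_\sigma(z_{\sigma(1)}^{r_1}\cdots z_{\sigma(d)}^{r_d}-1)$, where
$\sigma$ runs over the permutations, is a symmetric Laurent polynomial in the
eigenvalues. It is therefore analytic in $\alpha$, and it suffices to show
that $g_r\not\equiv0$.

We use induction on $K$, the case $K=0$ being empty. Fix
$\alpha_1,\dots,\alpha_{K-1}$ such that \eqref{eq:mult} holds for
$v_1,\dots,v_{K-1}$. If these vectors span $Y$, take $\alpha_K=0$. Otherwise,
let $e\in Y$ be a unit vector orthogonal to them. At $\alpha_K=0$ the
eigenvalues on $Y$ are $z_1,\dots,z_{d-1}$ and the simple eigenvalue $z_d=1$,
with eigenvector $e$. For $\alpha_K=t$ the latter becomes
$1+\ii t|\langle e,v_K\rangle|^2+O(t^2)$, and $\langle e,v_K\rangle\neq0$. A
relation involving one of $z_1,\dots,z_{d-1}$ fails at $t=0$, hence for small
$t$. A relation involving only $z_d$ fails for small $t\neq0$. This proves the
claim.

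Now take for $v_1,\dots,v_K$ the first $N$ eigenvectors attached to
$u_m,\dots,u_1$, in this order. Then
$U(\alpha)\in\mathbf{T}_m\cdots\mathbf{T}_1$. Under \eqref{eq:mult}, the
points $(z_1^n,\dots,z_d^n)$, $n\geq1$, are dense in the $d$-torus. Using the
invariance of $\mathcal S$ under scalars, we get $f(U(\alpha))\in\mathcal S$
for every map $f$ from the unit circle to itself.

Letting $N$ grow, $U$ is a strong limit of such operators $U(\alpha)$. Hence
$f(U)\in\mathcal S$ for continuous $f$. The map equal to $\zeta$ at $1$ and to
$1$ elsewhere is a pointwise limit of continuous maps of the circle. The
spectral theorem concludes the proof.
\end{proof}

\subsection{Prescribing a Floquet state}\label{SEC_Floquet}

In this subsection $(\phi_j)$ and $(\chi_k)$ are two Hilbert bases of real
vectors. We write $x_j=\langle\phi_j,x\rangle$ and
$\LL_N=\mathrm{span}(\phi_1,\dots,\phi_N)$. We assume that, for every
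$N\geq2$,
\begin{equation}\label{eq:conn}
\text{some }\chi_k\text{ satisfies }\chi_k\not\perp\phi_N
\text{ and }\chi_k\not\perp\LL_{N-1}.
\end{equation}

The next result says that a generic vector of $\LL_N$ is determined, up to a
real factor, by the phases of its coordinates in the two bases. It is closely
related to the formula for the dimension of the amoeba of a linear space
\cite{amoeba}. We give a direct proof.

\begin{proposition}\label{PRO_rigid}
For every $N$ and almost every $w\in\LL_N$:
\begin{enumerate}
\item $\langle v,w\rangle\neq0$ for every vector $v$ of either basis that is
not orthogonal to $\LL_N$;
\item the solutions $x\in\LL_N$ of
\begin{equation}\label{eq:phases}
\Im\big(\langle v,x\rangle\overline{\langle v,w\rangle}\big)=0
\quad\text{for all }v\in\{\phi_j\}\cup\{\chi_k\}
\end{equation}
form the line $\R w$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first property excludes countably many hyperplanes. System
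\eqref{eq:phases} is real linear in $2N$ real unknowns, has coefficients
linear in $w$, and is solved by $x=w$. The second property says that some
minor of order $2N-1$ is nonzero. Minors are polynomials in $w$, so one
example suffices.

The case $N=1$ is clear. Let $w\in\LL_{N-1}$ have both properties at order
$N-1$, and let $\zeta\in\{1,\ii\}$. Write \eqref{eq:phases} on $\LL_N$ for the
vector $w+t\zeta\phi_N$, $t>0$, and divide the equation for $v=\phi_N$ by $t$.
As $t\to0$ we obtain a system $(\Sigma_\zeta)$, made of \eqref{eq:phases} for
$w$ and of the equation $x_N\in\R\zeta$. If $(\Sigma_\zeta)$ has rank $2N-1$,
then $w+t\zeta\phi_N$ is the required example for small $t$.

Suppose that both $(\Sigma_1)$ and $(\Sigma_\ii)$ have smaller rank. Their
solutions in $\LL_{N-1}$ form the line $\R w$. Hence they have respective
solutions $x$ and $y$ with $x_N=1$ and $y_N=\ii$. If a basis vector $v$ is not
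orthogonal to $\LL_{N-1}$, then $\langle v,x\rangle$ and $\langle v,y\rangle$
are real multiples of $\langle v,w\rangle\neq0$. Such a $v$ does not
contribute to $\Im\langle x,y\rangle$. Computing this number in each of the
two bases gives
$$
1=\Im\langle x,y\rangle
=\sum_{k:\ \chi_k\perp\LL_{N-1}}|\langle\chi_k,\phi_N\rangle|^2 .
$$
Since $\|\phi_N\|=1$, this contradicts \eqref{eq:conn}.
\end{proof}

\begin{proposition}\label{PRO_Floquet}
Let $w$ be as in Proposition~\ref{PRO_rigid}. There are unitary operators $D$,
diagonal in $(\phi_j)$, and $D'$, diagonal in $(\chi_k)$, such that
$\ker(DD'-\Id)=\C w$.
\end{proposition}

\begin{proof}
Let the $k$-th entry of $D'$ be
$\overline{\langle\chi_k,w\rangle}/\langle\chi_k,w\rangle$, or $1$ if
$\langle\chi_k,w\rangle=0$. Let the $j$-th entry of $D$ be
$w_j/\overline{w_j}$ for $j\leq N$, and a free parameter $z_j$ of modulus one
for $j>N$. Since both bases are real,
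$$
D'w=\overline w,\qquad D\overline w=w .
$$
So $w$ is fixed by $DD'$ for all values of the parameters.

Fix $j>N$ and all parameters except $z_j$. Let $x$ and $y$ be fixed vectors
for two distinct values $z$ and $\tilde z$ of $z_j$, and call $D$ and
$\tilde D$ the corresponding operators. Then $D'x=D^{-1}x$ and
$D'y=\tilde D^{-1}y$, so
$$
\langle x,y\rangle=\langle D^{-1}x,\tilde D^{-1}y\rangle
=\langle x,y\rangle+(z/\tilde z-1)\,\overline{x_j}\,y_j .
$$
Thus at most one value of $z_j$ admits a fixed vector with $x_j\neq0$. The set
of parameters admitting such a vector is Borel, because the projection on the
fixed vectors is the strong limit of the Ces\`aro means of $(DD')^n$. By
Fubini's theorem it has Haar measure zero. We choose $(z_j)_{j>N}$ outside
these countably many null sets. Then $\ker(DD'-\Id)\subset\LL_N$.

The maps $Cx=\overline{D^{-1}x}$ and $C'x=\overline{D'x}$ are antilinear
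involutions, and $C$ preserves $\LL_N$. A vector fixed by both satisfies
\eqref{eq:phases}. If $DD'x=x$, then $Cx=C'x$. Call this vector $y$; it lies
in $\LL_N$ and $Cy=C'y=x$. So $x+y$ and $\ii(x-y)$ are fixed by $C$ and $C'$.
By Proposition~\ref{PRO_rigid} they belong to $\R w$, and $x\in\C w$.
\end{proof}

\subsection{Controllability}

The last step is a transfer by a Householder reflection, a device used in
quantum control for instance in \cite{IKV}.

\begin{thm}\label{THM_states}
Let $(A,B)$ satisfy Assumption~\ref{ass}, and let $u^\ast$ be a non-constant,
non-resonant step shape. The following are equivalent:
\begin{enumerate}
\item $u^\ast$ controls states;
\item \eqref{eq:main} is approximately controllable, up to a global phase, by
locally integrable controls;
\item $(A,B)$ is irreducible.
\end{enumerate}
In this case, given $\psi_0,\psi_1$ and $\varepsilon$, there is $n$ such that
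the periods satisfying \eqref{eq:goal} for some $\gamma$ form an open set
which meets every sufficiently long interval of $(0,\infty)$.
\end{thm}

\begin{proof}
The implications $1)\Rightarrow2)\Rightarrow3)$ are immediate. Assume 3).
Choose $p<q$ with $u_p\neq u_q$, and set $\phi_j=\phi_j(u_q)$ and
$\chi_k=\phi_k(u_p)$. Join $j$ and $l$ by an edge if some $\chi_k$ is
orthogonal neither to $\phi_j$ nor to $\phi_l$.

Let $Y$ be the closed span of the $\phi_j$ in one connected component. Each
$\chi_k$ lies in $Y$ or in $Y^\perp$. So the projection on $Y$ commutes with
$A+u_pB$ and $A+u_qB$, hence with $A$ and $B$, and $Y=H$. The graph is thus
connected. We relabel $(\phi_j)$ so that each vertex but the first is joined
to an earlier one. This gives \eqref{eq:conn}.

Apply Proposition~\ref{PRO_reflection} with $D_q=D$ and $D_p=D'$ from
Proposition~\ref{PRO_Floquet}, the other factors being the identity. We get
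$$
\Id+(\zeta-1)P_w\in\mathcal S,\qquad|\zeta|=1,
$$
for a dense set of vectors $w$. Since $\mathcal S$ is closed, this holds for
all $w\neq0$.

Let $\psi_0\neq\psi_1$ be unit vectors and let $w=\psi_0-\psi_1$. They have
the same component orthogonal to $w$, so $P_w\psi_1=\zeta P_w\psi_0$ with
$|\zeta|=1$. Then $\Id+(\zeta-1)P_w$ maps $\psi_0$ to $\psi_1$. If
$\psi_0=\psi_1$, use $\Id\in\mathcal S$. Proposition~\ref{PRO_Kronecker} gives
1) and the last assertion.
\end{proof}

\begin{corollary}\label{COR_CMSB}
Under Assumption~\ref{ass}, suppose that the numbers
$\lambda_j(0)-\lambda_1(0)$, $j\geq2$, are linearly independent over $\Q$.
Suppose also that the graph joining $j$ and $k$ when
$\langle\phi_j(0),B\phi_k(0)\rangle\neq0$ is connected. Then, for every $a$
outside a countable set and every $\theta\in(0,1)$ outside a countable set
depending on $a$, the square wave with values $0,a$ and lengths
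$\theta,1-\theta$ controls states.
\end{corollary}

\begin{proof}
The spectrum of $A$ is simple, so connectedness gives irreducibility. The
eigenvalues of $\ii(A+uB)$ can be labelled as analytic functions of $u\in\R$
\cite[Theorem VII.3.9]{Kato}. A nontrivial integer combination of them with
coefficients of sum zero does not vanish at $0$, so it has countably many
zeros. Take $a\neq0$ outside all these zeros. A resonance then reads
$\theta\beta_1+(1-\theta)\beta_2=0$, with $(\beta_1,\beta_2)\neq0$ in a
countable set. Each such equation excludes at most one $\theta$.
\end{proof}

\begin{remark}
In infinite dimension both parameters are needed. For fixed $T$, the quantity
$\langle\psi,M(T)\psi\rangle$ is conserved from one period to the next. For
fixed $n$, the energy changes by a bounded amount at each of finitely many
switches, so an eigenstate remains in a compact set.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
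\section{IMPLEMENTATION OF UNITARY OPERATORS}\label{SEC_gates}

In this section $\phi_j=\phi_j(u_2)$, $\chi_k=\phi_k(u_1)$, and $\pi_N$ is the
orthogonal projection on $\LL_N=\mathrm{span}(\phi_1,\dots,\phi_N)$.

\subsection{Two obstructions}

A square wave never controls gates when $\dim H\geq3$. Indeed, $D_1$ and $D_2$
have symmetric matrices in the basis $(\phi_j)$. The transpose of
$G=(D_2D_1)^n$ is therefore $D_2^{-1}GD_2$, and
$|\langle\phi_j,G\phi_l\rangle|=|\langle\phi_l,G\phi_j\rangle|$. This excludes
a cyclic permutation of three levels.

In dimension $N>m+1$, no shape with $m$ steps controls gates. The unitary
functions of the products $D_m\cdots D_1$ form a semialgebraic set of
dimension at most $mN+N<N^2$, and its closure has the same dimension.

\subsection{Two pulses per period}

A second pulse removes the first obstruction. The second one can disappear in
infinite dimension, where high levels supply extra parameters. We use these
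levels as virtual intermediate states, as in Raman transitions and in the
perturbation gadgets of \cite{KKR}.

\begin{definition}\label{DEF_rich}
Let $\sigma_{ij}$ be the real sequence
$(\langle\chi_k,\phi_i\rangle\langle\chi_k,\phi_j\rangle)_k$. The pair
$(u_1,u_2)$ is \emph{rich} if, for all $N$ and $R$, there are
$j_1,\dots,j_R>N$ such that the $NR$ sequences $\sigma_{ij_r}$, $i\leq N$,
$r\leq R$, are linearly independent.
\end{definition}

\begin{thm}\label{THM_gates}
Let $(A,B)$ satisfy Assumption~\ref{ass} and let $(u_1,u_2)$ be rich. Every
non-resonant step shape with successive values $u_1,u_2,u_1,u_2$ controls
gates.
\end{thm}

\begin{proof}
Every element of $\mathbf{U}(H)$ is a strong limit of unitary operators
preserving $\LL_N$, with $N\to\infty$. By Proposition~\ref{PRO_Kronecker}, it
suffices to approximate on $\LL_N$ any unitary operator of $\LL_N$ by elements
of $\mathcal S$. Write this operator as $e^{-\ii K}$ with $K\geq0$, that is,
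$K=\sum_{r=1}^N\langle y_r,\cdot\rangle y_r$ with $y_r\in\LL_N$.

Use Definition~\ref{DEF_rich} with $R=N+N^2$. Let $Z$ be the intersection of
the span of the $\sigma_{ij_r}$ with the span of the $\sigma_{il}$,
$i,l\leq N$. Then $\dim Z\leq N^2$. If $Z\neq\{0\}$, discard an index $r$ that
occurs in the expansion of a nonzero element of $Z$; this lowers $\dim Z$.
After at most $N^2$ steps we can keep $N$ indices, renamed $j_1,\dots,j_N$,
for which $Z=\{0\}$.

For a finite real combination $F=\sum_kf_kP_{\chi_k}$ we have
$\langle\phi_i,F\phi_j\rangle=\sum_kf_k\sigma_{ij}(k)$. Hence there are two
such combinations $F,F'$ with $\pi_NF\pi_N=\pi_NF'\pi_N=0$ and
$$
\pi_NF\phi_{j_r}=\Re y_r,\qquad\pi_NF'\phi_{j_r}=\Im y_r .
$$
Let $D=\ii\pi_N+(\Id-\pi_N)$ and $X=F+DF'D^{-1}$. Then $X$ is self-adjoint,
$\pi_NX\pi_N=0$ and $\pi_NX\phi_{j_r}=y_r$.

For $L\geq1$, let $\Theta$ be diagonal in $(\phi_j)$, with entry $0$ for
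$j\leq N$, entry $1$ for $j\in\{j_1,\dots,j_N\}$, and entry $L$ otherwise. For
$t\geq1$ choose
\begin{align*}
D_4&=e^{\ii t^2\Theta/n}D, & D_3&=e^{\ii tF'/n},\\
D_2&=D^{-1}, & D_1&=e^{\ii tF/n}.
\end{align*}
By the Lie product formula, $(D_4D_3D_2D_1)^n$ tends to $e^{\ii G_t}$, where
$G_t=t^2\Theta+tX$. Thus $e^{\ii G_t}\in\mathcal S$.

Let $\Gamma$ be zero on $\LL_N$ and the inverse of $\Theta$ on $\LL_N^\perp$.
On $\LL_N$ define
$$
J_t=\Id-t^{-1}\Gamma X+t^{-2}\Gamma X\Gamma X,\qquad K_L=\pi_NX\Gamma X .
$$
Using $\Theta\Gamma=\Id-\pi_N$ and $\pi_NX\pi_N=0$, we find
$G_tJ_t=-J_tK_L+O(1/t)$. By Duhamel's formula,
$e^{\ii G_t}J_t=J_te^{-\ii K_L}+O(1/t)$. So $e^{\ii G_t}$ tends to
$e^{-\ii K_L}$ on $\LL_N$ as $t\to\infty$. Finally $K_L=K+O(1/L)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ONE DIMENSIONAL SYSTEMS AND THE PLANAR MOLECULE}\label{SEC_1D}

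\subsection{Presentation of the models}

\begin{assumption}\label{ass1D}
$H=L^2((0,\pi),\C)$, $\ii A=-\partial_x^2+V$ and $\ii B=W$, where
$V,W\in C^\infty([0,\pi],\R)$ and $W$ is not constant. The boundary conditions
are of Dirichlet type. Neumann conditions are also allowed when $V$ and $W$
extend to smooth even $2\pi$-periodic functions.
\end{assumption}

The choice $W(x)=x$ describes a charged particle in a well. The planar
molecule of \cite{BCC} is $V=0$, $W(x)=\cos x$. Its odd and even sectors
correspond to Dirichlet and Neumann conditions respectively.

For real $u$ the eigenvalues are simple, so $\lambda_j(u)$ and $\phi_j(u)$ can
be taken analytic on $\R$. We write the proofs for Dirichlet conditions. For
Neumann conditions the index is shifted by one in the asymptotic formulas; the
only other change is indicated below.

\subsection{Independence of the eigenvalues}

We first treat high eigenvalues. Let $E(\xi)=1+\sum_{k\geq1}c_k\xi^k$ be the
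analytic germ defined by the Bohr--Sommerfeld rule
\begin{equation}\label{eq:BS}
\frac1\pi\int_0^\pi\sqrt{E(\xi)-\xi W(x)}\,\dd x=1 .
\end{equation}

\begin{proposition}\label{PRO_BS}
Infinitely many $c_k$ are nonzero.
\end{proposition}

\begin{proof}
Let $b=\max W$ and $G(z)=\frac1\pi\int_0^\pi\sqrt{z-W}\,\dd x$ for $z\geq b$.
Note that $G(b)>0$. For large $z$, taking $\xi=G(z)^{-2}$ in \eqref{eq:BS}
gives $z=\Phi(G(z))$, where $\Phi(g)=g^2E(g^{-2})$.

Suppose that $E$ is a polynomial. This identity then holds for all $z\geq b$.
Let $\nu$ be the order of the zero of $\Phi-b$ at $G(b)$. Near $b$, the
function $G(z)-G(b)$ is a convergent series in $(z-b)^{1/\nu}$ whose first
coefficient $\beta$ is nonzero.

The Taylor coefficients of $G$ at $z>b$ are
$\binom{1/2}{k}\frac1\pi\int(z-W)^{1/2-k}$, so the radius of convergence is
exactly $z-b$. This excludes $\nu=1$. Next, let $\pi\mu$ be the measure of
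$\{W=b\}$. Then
\begin{gather*}
\frac{G(z)-G(b)}{z-b}=\frac{\mu}{\sqrt{z-b}}+I(z),\\
I(z)=\frac1\pi\int_{\{W<b\}}\frac{\dd x}{\sqrt{z-W}+\sqrt{b-W}} .
\end{gather*}
By dominated convergence $I(z)=o((z-b)^{-1/2})$ as $z\to b$. Hence $\nu=2$,
$\mu=\beta>0$, and $I$ is bounded near $b$.

Since $\mu>0$, some component of $\{W<b\}$ has an endpoint $x_0\in(0,\pi)$.
This is an interior maximum, so $b-W(x)\leq C|x-x_0|^2$. By monotone
convergence $I(z)\to\infty$, a contradiction.
\end{proof}

\begin{proposition}\label{PRO_high}
For every $r$ there is $n_0$ such that, for all distinct
$n_1,\dots,n_r>n_0$, no nontrivial linear combination of
$\lambda_{n_1},\dots,\lambda_{n_r}$ is affine near $u=0$.
\end{proposition}

\begin{proof}
We recall the classical WKB expansion and follow its degree in $u$. Let
$q=V+uW$ with $u\in\C$, $|u|\leq1$. For large $n$, $\lambda_n(u)$ is
holomorphic and equals $\kappa^2$ with $\kappa=n+O(1/n)$. All remainders below
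are uniform in $u$.

The function $y=S^{-1/2}\sin\int_0^xS$ solves $-y''+qy=\kappa^2y$ provided
that
$$
S^2=\kappa^2-q+S^{1/2}(S^{-1/2})'' .
$$
This equation has a formal solution
$S=\kappa+\sum_{k\geq1}s_k\kappa^{1-2k}$. If $q^{(l)}$ is given weight $l+2$,
then $s_k$ is a polynomial of weight $2k$ in $q,q',\dots$. Hence $s_k$ is
$\binom{1/2}{k}(-q)^k$ plus terms of degree less than $k$. For Neumann
conditions, $S'$ vanishes at both ends and one replaces the sine by a cosine.

Truncate $S$ at $k=K$. Then $y$ solves the equation with potential
$q+O(n^{-2K})$. By Gronwall's lemma, it differs by $O(n^{-2K-3/2})$ from the
eigenfunction with the same data at $0$. The boundary condition at $\pi$ gives
$$
\frac1\pi\int_0^\pi S\,\dd x=n+O(n^{-2K-1}).
$$
Solving for $\kappa^2$, with $K$ arbitrary, yields an asymptotic expansion
$$
\lambda_n(u)\sim n^2+\sum_{k\geq1}a_k(u)\,n^{2-2k},
$$
where $a_k$ is a polynomial of degree at most $k$. The terms of top degree are
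obtained by replacing $S$ with $\sqrt{\kappa^2-uW}$. By \eqref{eq:BS}, the
coefficient of $u^k$ in $a_k$ is $c_k$.

Let $\lambda_{n,k}$ be the $k$-th Taylor coefficient of $\lambda_n$ at $0$,
with $k\geq2$. By Cauchy's formula it has an asymptotic expansion in powers of
$t_n=n^{-2}$, starting with $c_kt_n^{k-1}$. There is therefore
$f_k\in C^\infty([0,1])$ with
$$
f_k(t)=c_kt^{k-1}+O(t^k),\qquad f_k(t_n)=\lambda_{n,k}.
$$
Indeed, Borel's lemma gives the second property up to $O(n^{-\infty})$. These
errors are removed by disjoint bumps of width comparable to $n^{-3}$, whose
sum is smooth and flat at $0$.

By Proposition~\ref{PRO_BS}, choose $2\leq k_1<\dots<k_r$ with all
$c_{k_i}\neq0$. For $s\leq r$, the Wronskian of $f_{k_1},\dots,f_{k_s}$ is a
power of $t$ times
$$
\prod_{i\leq s}c_{k_i}\prod_{i<l\leq s}(k_l-k_i)+O(t).
$$
So these $r$ Wronskians have no zero in some interval $(0,\delta)$. By
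P\'olya's theorem \cite{Polya}, a nontrivial combination of
$f_{k_1},\dots,f_{k_r}$ then has at most $r-1$ zeros in $(0,\delta)$. The
matrix $(\lambda_{n_l,k_i})_{i,l}$ is thus invertible when all
$t_{n_l}<\delta$, which proves the result.
\end{proof}

We pass from high to arbitrary eigenvalues by analytic continuation in $u$.
The permutation of eigenvalues around complex branch points goes back at least
to \cite{BW}.

\begin{thm}\label{THM_indep}
Under Assumption~\ref{ass1D}, the functions
$1,u,\lambda_1(u),\lambda_2(u),\dots$ are linearly independent over $\R$.
\end{thm}

\begin{proof}
The spectral gaps of $\ii A$ tend to infinity and $W$ is bounded. So, on any
disc $|u|<\rho$ of $\C$, all but finitely many eigenvalues are simple and
holomorphic. The others are the roots of a monic polynomial with holomorphic
coefficients, whose discriminant has no real zero. Multiple eigenvalues
therefore occur only on a closed discrete set
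$\mathcal B\subset\C\setminus\R$. By analytic continuation, the fundamental
group of $\C\setminus\mathcal B$ permutes the germs of the $\lambda_j$ at $0$.

This action has no finite orbit. If $O$ were one, $f=\sum_{j\in O}\lambda_j$
would be single-valued and bounded near each point of $\mathcal B$, hence
entire. Every eigenvalue satisfies $|\Im\lambda|\leq|\Im u|\,\|W\|_\infty$, so
$f$ would be affine by the Borel--Carath\'eodory inequality. By the min-max
principle, $\lambda_j(u)/u$ tends to $\min W$ as $u\to+\infty$ and to $\max W$
as $u\to-\infty$. Thus $W$ would be constant.

Neumann's separation lemma \cite{Neumann} states that, if a group acts without
finite orbits and $J,J'$ are finite sets, then $gJ\cap J'=\emptyset$ for some
group element $g$. Suppose that a nontrivial combination
$\sum_{j\in J}\mu_j\lambda_j$ is affine. Take $n_0$ from
Proposition~\ref{PRO_high} with $r=|J|$, and $J'=\{1,\dots,n_0\}$.
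Continuation along $g$ shows that $\sum_{j\in J}\mu_j\lambda_{g(j)}$ is affine
near $0$. This contradicts Proposition~\ref{PRO_high}.
\end{proof}

\subsection{Step shapes}

\begin{thm}\label{THM_1D}
Let Assumption~\ref{ass1D} hold.
\begin{enumerate}
\item Fix $m\geq2$ and lengths $\theta_1,\dots,\theta_m$. If $(A,B)$ is
irreducible, the step shape controls states for almost every
$(u_1,\dots,u_m)\in\R^m$. Irreducibility holds if the system is approximately
controllable, and it holds for every $V$ if $W$ is strictly monotone.
\item In each parity sector of the planar molecule, the shape with values
$u_1,u_2,u_1,u_2$ controls gates for almost every $(u_1,u_2)$ and almost every
choice of lengths. The same holds for Dirichlet conditions, any $V$, and $W$
in a residual subset of $C^\infty([0,\pi],\R)$ depending on $V$.
\end{enumerate}
\end{thm}

\begin{proof}
1) A resonance reads $\sum_p\theta_pg_p(u_p)=0$, where the $g_p$ are integer
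combinations of eigenvalues, not all trivial. By Theorem~\ref{THM_indep} one
of them is not constant. So this analytic equation defines a null set. There
are countably many such equations, and Theorem~\ref{THM_states} applies.

If $W$ is strictly monotone, an orthogonal projection commuting with $W$ is
the multiplication by an indicator function. If it also commutes with $A$, it
maps the ground state to a multiple of itself. The ground state has no zero in
$(0,\pi)$, so the projection is $0$ or $\Id$.

2) By Theorem~\ref{THM_indep}, the numbers $\lambda_j(u)$ are linearly
independent over $\Q$ for all $u$ outside a countable set. If $u_1$ and $u_2$
avoid this set, each resonance is a nontrivial linear equation on the lengths.
The shape is then non-resonant for almost all lengths.

By Theorem~\ref{THM_gates}, it remains to prove richness. For given $N$ and
$R$, the condition of Definition~\ref{DEF_rich} says that one of countably
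many minors is nonzero. These minors are analytic in $(u_1,u_2)$. It therefore
suffices to check the condition at one point, which may depend on $N$ and $R$.
We take $u_2=0$.

For the planar molecule and $u_1\neq0$, the matrix of $\ii(A+u_1B)$ in the
basis $(\phi_j)$ is tridiagonal with nonzero entries next to the diagonal.
Hence
$$
\langle\chi_k,\phi_j\rangle
=p_{j-1}(\lambda_k(u_1))\,\langle\chi_k,\phi_1\rangle ,
$$
where $p_l$ is a polynomial of degree $l$ and
$\langle\chi_k,\phi_1\rangle\neq0$. With $j_r=rN+1$, the products
$p_{i-1}p_{j_r-1}$, $i\leq N$, have distinct degrees. There are infinitely
many eigenvalues, so the $\sigma_{ij_r}$ are independent.

For the generic statement, let $L=N+R$ and $d=L(L+1)/2$. We have
$\phi_k(x)=\sqrt{2/\pi}\sin kx+O(1/k)$ uniformly. So, as $k\to\infty$, the
functions $\sqrt\pi\,\phi_i\phi_k$, $i\leq L$, become orthonormal and tend
weakly to zero. We can thus choose $k_1,\dots,k_d>L$, one after the other,
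such that all the products $\phi_i\phi_{k_s}$ are linearly independent. The
numbers
$$
y_{si}=\frac{\langle\phi_i,W\phi_{k_s}\rangle}{\lambda_{k_s}(0)-\lambda_i(0)},
\qquad s\leq d,\quad i\leq L,
$$
can then be prescribed freely by the choice of $W$.

Consider the determinant of $(y_{si}y_{sl})$, with rows $s$ and columns
$i\leq l\leq L$. It is a nonzero polynomial in $W$, since symmetric matrices
are spanned by those of rank one. So it does not vanish on an open dense set.
For $W$ in this set, the expansion
$\langle\chi_{k_s},\phi_i\rangle=u_1y_{si}+O(u_1^2)$ shows that the
$\sigma_{il}$, $i\leq l\leq L$, are independent for small $u_1\neq0$. Take
$j_r=N+r$ and intersect these open dense sets over $L$.
\end{proof}

\subsection{Smooth shapes}

For transfers between two levels, a cosine is at least as efficient, in the
sense of \cite{BCC}, as a symmetric square wave. For arbitrary targets the
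situation is different.

\begin{thm}\label{THM_smooth}
Let Assumption~\ref{ass1D} hold and let $v\in C^2(\R/\Z,\R)$. For almost every
$(a,b)\in\R^2$, the shape $u^\ast=av+b$ does not control states. More
precisely, with $\phi_j=\phi_j(u^\ast(0))$, the set
$$
\{e^{\ii\gamma}M(T)^n\phi_1:\ T>0,\ n\geq1,\ \gamma\in\R\}
$$
is nowhere dense in the unit sphere.
\end{thm}

\begin{proof}
Set $\Lambda_j=\int_0^1\lambda_j(u^\ast(s))\,\dd s$ and
$\omega_j=\Lambda_j-\Lambda_1$. The functions $\omega_2,\omega_3,\omega_4$ of
$(a,b)$ are positive and analytic. They are linearly independent, by
Theorem~\ref{THM_indep} at $a=0$.

Kleinbock and Margulis \cite{KM} prove the following. If $1,f_1,f_2$ are
linearly independent real analytic functions on a connected open set, then at
almost every point only finitely many integers $q\geq1$ satisfy
$$
\max_{i=1,2}\mathrm{dist}(qf_i,\Z)<q^{-3/4}.
$$
We fix such a point $(a,b)$ for $f_1=\omega_3/\omega_2$ and
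$f_2=\omega_4/\omega_2$.

Let $\eta_j(T)=\|M(T)\phi_j-e^{-\ii T\Lambda_j}\phi_j\|$. For fixed $j$, the
adiabatic theorem \cite{Kato50} gives $\eta_j(T)=O(1/T)$. There is no
geometric phase, because $\phi_j(u)$ is real and globally defined. Moreover,
Duhamel's formula gives
$$
\eta_j(T)\leq\int_0^1\|\partial_s\phi_j(u^\ast(s))\|\,\dd s=O(1/j).
$$

Let $\psi=\lim_k\psi_k$ with $\psi_k=e^{\ii\gamma_k}M(T_k)^{n_k}\phi_1$. We
may assume that $T_k\to T\in[0,\infty]$. We show that $\psi$ lies in a fixed
countable union of nowhere dense sets. Baire's theorem then gives the result.

\emph{Case $T=\infty$.} We have
$M(T_k)\psi_k=e^{-\ii T_k\Lambda_1}\psi_k+O(1/T_k)$. By unitarity,
$$
(e^{\ii T_k\omega_j}-1)\langle\phi_j,\psi_k\rangle=O(1/T_k).
$$
If $\langle\phi_j,\psi\rangle\neq0$ for $j=2,3,4$, then
$T_k\omega_j=2\pi q_j+O(1/T_k)$ with integers $q_j$. This gives
$\mathrm{dist}(q_2f_i,\Z)=O(1/q_2)$ with $q_2\to\infty$, which is excluded. So
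$\psi$ lies in one of three hyperplanes.

In the remaining cases we use that, uniformly in $l\in\Z$,
\begin{equation}\label{eq:cons}
\langle\psi,M(T_k)^l\psi\rangle-\langle\phi_1,M(T_k)^l\phi_1\rangle\to0 .
\end{equation}
In particular $\langle\psi,Q(T)\psi\rangle=0$, where
$Q(T)=M(T)-\langle\phi_1,M(T)\phi_1\rangle\Id$. Let $U_s$ be the propagator
from time $0$ to time $sT$. On $D(A)$, the map $M$ is strongly $C^1$, with
$M'(T)=-\ii M(T)K_T$ and
$$
K_T=\int_0^1U_s^{-1}\,\ii(A+u^\ast(s)B)\,U_s\,\dd s .
$$
The integrand has bounded derivative in $s$, so $K_T$ is a bounded
self-adjoint perturbation of $\ii A$.

\emph{Case $T\in\pi\Q$.} There are countably many such $T$. If $Q(T)\neq0$,
the quadric $\langle\psi,Q(T)\psi\rangle=0$ is nowhere dense. Suppose that
$M(T)$ is scalar, as it is for $T=0$. If $T_k=T$ infinitely often, then
$\psi\in\C\phi_1$. Otherwise, for $t\in\R$, choose integers $l_k$ with
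$l_k(T_k-T)\to t$. By Chernoff's product formula \cite[Section III.5]{EN},
$(M(T)^{-1}M(T_k))^{l_k}\to e^{-\ii tK_T}$ strongly. Then \eqref{eq:cons}
gives
$$
\langle\psi,e^{-\ii tK_T}\psi\rangle=\langle\phi_1,e^{-\ii tK_T}\phi_1\rangle .
$$
Since $K_T$ is not scalar, for some $t$ this is again a nowhere dense quadric.

\emph{Case $T<\infty$, $T\notin\pi\Q$.} The sequence $\Lambda_j-j^2$
converges, $(Tj^2)_j$ is equidistributed modulo $2\pi$, and $\eta_j(T)\to0$.
So the spectrum of $M(T)$ is the whole circle, and the self-adjoint part
$Q_\gamma(T)$ of $e^{\ii\gamma}Q(T)$ has infinite rank for every $\gamma$. Let
$\pi_N$ be the projection on $\LL_N=\mathrm{span}(\phi_1,\dots,\phi_N)$. By
compactness there are a compact neighborhood $I$ of $T$ and $N_0$ such that
$\pi_NQ_\gamma(\tau)\pi_N$ has rank at least two for all $\tau\in I$, all
$\gamma$ and all $N\geq N_0$.

Let $Z_I$ be the closed cone of vectors $x$ such that
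$h(\tau,x)=\langle x,Q(\tau)x\rangle$ vanishes for some $\tau\in I$. Restrict
$h$ to $x\in\LL_N$, $N\geq N_0$. The zeros at which $\dd_xh$ is onto $\C$ form
a $C^1$ manifold of dimension $2N-1$. At the other zeros,
$\pi_NQ_\gamma(\tau)x=0$ for some $\gamma$. Such triples $(\tau,\gamma,x)$ lie
locally in $C^1$ manifolds of dimension $2N-2$. So $Z_I\cap\LL_N$ is a null
set for all $N\geq N_0$, and $Z_I$ is nowhere dense. Countably many intervals
$I$ cover all periods of this case.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

If a real system with discrete spectrum and bounded coupling is approximately
controllable, then any non-resonant square wave controls it, up to a phase,
through its period and duration alone. For the smooth one dimensional models
of Section~\ref{SEC_1D}, this covers almost every square wave, with no
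genericity assumption on the potentials. On the same models a $C^2$ shape
fails for almost every amplitude and offset. In each parity sector of the
planar molecule, almost every shape with two pulses per period approximates
all unitary operators.

\subsection{Future Works}

Bounds on $T$ and $n$ would require Diophantine hypotheses and quantitative
forms of Propositions~\ref{PRO_reflection} and~\ref{PRO_Floquet}. We do not
know whether Theorem~\ref{THM_states} holds without the reality assumption, or
for shapes with a single jump such as the sawtooth. It is also open whether
every irreducible system satisfying Assumption~\ref{ass1D} has rich pairs.

\end{document}
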